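# Attack Resilience with Limited Secret Randomness: Near-Tight Bounds for Interactive Counting Queries on a Binary Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise can be calibrated to the advantage of an attack instead of a Differential Privacy (DP) budget. Unlike DP, a bound on the advantage can survive the publication of the mechanism's random coins. For a single release, publication is known to cost at most a factor of two in the strong membership advantage.

We show that for interactive mechanisms, secrecy changes the attainable accuracy by a polynomial factor. We consider $T$ adaptive counting queries on $n$ records with one sensitive bit each, and a computationally unbounded adversary who knows all records but one. The mechanism may read $b$ secret bits in expectation. It may also use any number of public coins, which are drawn after each query and shown with the answer. Up to factors logarithmic in $n$ and $T$, the least error compatible with attack resilience is

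$$\min\left\{\frac{T}{\sqrt{1+\min\{b,T\}}},\ \frac{n^{2/3}}{(1+\min\{b,n\})^{1/6}}\right\}.$$

Below this level, every mechanism lets the adversary infer the missing bit with probability close to one. For $n$ queries and no secret bits, the threshold is thus $n^{2/3}$ instead of the classical $\sqrt n$. We also determine, up to logarithmic factors and in an explicit range of errors, how many secret bits approximate DP needs in this model.

## Keywords

Attack Resilience, Differential Privacy, Adversarial Bound, Randomness Complexity

## 1 Introduction

Statistics about sensitive data must be perturbed before release, and every perturbation costs utility. DP controls this trade-off through a budget $\varepsilon$, whose practical meaning is hard to convey. Guerra-Balboa, Sauer, and Strufe [14] propose to start from the attack instead. Their metric, Unbiased Reconstruction Robustness (U-ReRo), measures how much a record's participation helps an adversary. It generalizes the membership and attribute advantages.

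The purpose of the metric is to add no more noise than the tolerated advantage requires. Its authors give sufficient conditions through DP and leave their tightness open. Behind this lies a broader question: *what is the least error with which any mechanism can keep the advantage small?*

Moving from DP to an advantage brings a new resource into this question. Once its coins are known, a mechanism that depends on the data is not $\varepsilon$-DP for any finite $\varepsilon$. Its advantage can still be small. Consider a count rounded to a publicly and randomly shifted grid of width $\Delta$. One record affects the result only with probability about $1/\Delta$. Such mechanisms are attractive because they have no seed to protect. For a single release, they lose almost nothing (Section 4).

In this work, we show that the situation changes when queries arrive interactively. We study counting queries on one sensitive bit per record, the setting of Dinur and Nissim [10]. The adversary is informed, meaning that it knows all other records, and is computationally unbounded. Public coins are drawn after each query and revealed with the answer. For error $\Delta$, write $k=\min\{T,n^2/\Delta^2\}$. Omitting logarithmic factors, our contributions in this model are:

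- We construct an attack on every accurate mechanism, whether or not it satisfies DP (Theorem 5.1), and a mechanism that matches the attack (Theorem 6.2).
- We prove that without secret bits, the optimal advantage is $\min\{1,k/\Delta\}$ for $1\le\Delta\le 2^{-15}n$. For general $b$, we determine the optimal Hellinger distance between neighboring datasets (Theorem 7.1).
- We locate, for every $b$, the error at which the optimal advantage falls from almost one to almost zero (Corollary 7.2). For $n$ queries and $1\le b\le n$, it is $n^{2/3}b^{-1/6}$.
- We prove that for $\varepsilon\le1/2$, small $\delta>0$, and errors between $\sqrt k/\varepsilon$ and $\min\{k/\varepsilon,2^{-15}n\}$, about $(k/(\varepsilon\Delta))^2$ secret bits are necessary and sufficient for $(\varepsilon,\delta)$-DP (Theorem 7.3).

The main text states the results and explains their ideas. Appendix A contains the proofs.

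## 2 Related Work

Balle et al. [1] introduced reconstruction robustness against informed adversaries, and [14] added the correction that turns it into an advantage. Kulynych et al. [21] bound several such risks through hypothesis testing. These works bound the risk of DP mechanisms with hidden coins. We optimize over all mechanisms and treat hidden coins as a resource.

Lower bounds for counting queries come from reconstruction [10] and fingerprinting [5, 22]. Bun et al. [4] separate offline, online, and adaptive queries. These bounds hold for unlimited secret randomness, so they do not measure its value.

Canonne, Su, and Vadhan [6] initiated the study of the randomness complexity of DP. For a batch of $d$ counts, they show that about $\log_2 d$ bits suffice for error polynomial in $d$, and they prove a logarithmic lower bound. Ghentiyala [13] gives efficient constructions. Kalinin and Pagh [20] use a public dither to reduce the private randomness of the Gaussian mechanism. To our knowledge, Theorem 7.3 is the first near-tight polynomial trade-off between secret bits and error for interactive DP counting queries.

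Two recent lower bounds are closest to ours. Banihashem et al. [2] show that adaptively composed replicable algorithms cannot beat naive composition. Their game uses fresh samples in each round and compares independent datasets. We keep one dataset and change one bit, so a mechanism can reuse what it learned in earlier rounds. Overcoming this reuse is our main difficulty. Cohen et al. [8] show that, over a large domain, adaptive data analysis with $b$ private bits fails after $O(n\log n+b)$ queries. Their goal is accuracy on the population, not protection of a record.

Our proofs adapt several known ideas. The attack combines a hybrid argument in the style of fingerprinting [22] with gradual disclosure, as in stochastic localization [12]. Deleting overloaded edges and charging them to an energy comes from the electrical-flow method of Christiano et al. [7]. Our mechanism combines iterative updates [15, 16], randomized rounding [6, 18, 20], and charging the leakage to updates [9].

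## 3 Background

Table 1 collects the notation. The letters $c,C$ denote positive absolute constants that may change between uses. A subscript indicates what else a constant depends on.

| Notation | Meaning |
|---|---|
| $x\in\{-1,1\}^n$ | Sensitive bits of the dataset |
| $x^i$ | $x$ with bit $i$ flipped |
| $T,\ \Delta,\ b$ | Number of queries, error, expected secret bits |
| $k$ | $\min\{T,n^2/\Delta^2\}$ |
| $L$ | $\ln(T+2)$ |
| $\mathrm{TV}(P,Q)$ | Total variation distance |
| $H^2(P,Q)$ | Squared Hellinger distance $1-\sum\sqrt{PQ}$ |

**Table 1: Notation.**

### 3.1 Interactive Mechanisms

A query is a vector $q\in\{-1,1\}^n$. Its true answer $\langle q,x\rangle=2\,|\{i:x_i=q_i\}|-n$ is a rescaled count.

*Definition 3.1 (Mechanism with $b$ Secret Bits).* Each round $t=1,\dots,T$ proceeds as follows:

1. An analyst chooses $q_t$, knowing all previous queries, public coins, and answers.
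2. Fresh public coins $r_t$ are drawn independently of everything so far.
3. The mechanism $\mathcal M$ computes $a_t$ from $x$, the transcript, and a tape of secret fair bits. The analyst receives $(r_t,a_t)$.

The mechanism *uses $b$ secret bits* if, for every dataset and analyst, it reads at most $b$ bits of the tape in expectation. It is *$\Delta$-accurate* if $|a_t-\langle q_t,x\rangle|\le\Delta$ always holds.

The mechanism may keep state. Answers range over a countable set, and we allow $b=\infty$.

*Remark 3.2.* Call $\mathcal M$ *$(\Delta,\beta)$-accurate* if, for every dataset and analyst, all answers are within $\Delta$ with probability at least $1-\beta$. Replacing each inaccurate answer by the true one makes it $\Delta$-accurate. This keeps the bound $b$ and changes the law of any interaction by at most $\beta$ in total variation. Our lower bounds on the advantage therefore extend to such mechanisms with a loss of $2\beta$.

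### 3.2 Attack Performance

The *view* of an analyst $A$ consists of the transcript and its own random choices. Let $P^A_x$ be its law on dataset $x$. We define

$$\mathrm{Adv}(\mathcal M)=\sup_{x,i,A}\mathrm{TV}(P^A_x,P^A_{x^i}),\qquad \mathcal H(\mathcal M)=\sup_{x,i,A}H^2(P^A_x,P^A_{x^i}).$$

The first quantity is the optimal strong membership advantage, with the two values of the target bit as candidates. By [14, Proposition 8.1], it is twice the U-ReRo advantage for perfect reconstruction of a uniform bit. The standard inequalities between the two distances give

$$\mathcal H\le \mathrm{Adv}\le\sqrt{2\mathcal H}.\tag{1}$$

If $b=0$, all likelihood ratios are $0$, $1$, or $\infty$, and hence $\mathrm{Adv}=\mathcal H$.

The mechanism is $(\varepsilon,\delta)$-DP if $P^A_x(S)\le e^\varepsilon P^A_{x^i}(S)+\delta$ for all $x,i,A$ and events $S$.

## 4 Survey of Known Resilience Bounds

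Suppose that $n\le T\le\mathrm{poly}(n)$, and ignore logarithmic factors. Error well below $\sqrt n$ permits reconstruction of almost the whole dataset [10]. With secret coins, error of order $\sqrt n$ is achievable under DP, even for adaptive queries [15, 16].

If all queries are fixed beforehand, public coins are equally good. Correlated sampling [17] uses shared coins to sample from any distribution on a finite set, so that the samples for $P$ and $Q$ differ with probability at most $2\,\mathrm{TV}(P,Q)$. Applied to the whole vector of answers, as in [3], it preserves the output distribution and at most doubles the advantage.

This argument needs all queries at once. Table 2 shows what happens when they arrive one by one.

| Queries | Secret bits | Previously known | This paper |
|---|---|---|---|
| Batch | $0$ | $\sqrt n$ | – |
| Interactive | Unlimited | $\sqrt n$ | $\sqrt n$ |
| Interactive | $0$ | At least $\sqrt n$ | $n^{2/3}$ |
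| Interactive | $1\le b\le n$ | At least $\sqrt n$ | $n^{2/3}b^{-1/6}$ |

**Table 2: Least error for a small constant advantage, up to logarithmic factors.**

## 5 An Attack on Every Accurate Mechanism

**Theorem 5.1 (Accuracy Forces Leakage).** *Let $0<\zeta\le1/2$ and $\Delta\ge1$. Let $N$ be an integer with*
$$1\le N\le\min\{T,\ 2^{-24}\zeta^6n^2/\Delta^2\},$$
*and set $\ell=\sqrt{2\ln(2^{12}\Delta\zeta^{-5/2})}$. For every $\Delta$-accurate mechanism with $b$ secret bits, there are analysts $A_x$, $x\in\{-1,1\}^n$, asking $N$ queries each, and a number $\Lambda\ge0$, such that*
$$\mathbb E_{x,i}\,H^2\big(P^{A_x}_x,P^{A_x}_{x^i}\big)\ge\Lambda$$
*for uniform $x$ and $i$, and*
$$\Lambda\ge1-\zeta\qquad\text{or}\qquad 2\Lambda+\sqrt{8\Lambda\min\{b,N\}}\ \ge\ \frac{\zeta^{5/2}N}{1024\,\ell\,\Delta}.\tag{2}$$

An informed adversary uses these analysts as follows. It completes the known records with a random bit to obtain $x$, runs $A_x$, and applies the likelihood-ratio test between $x$ and $x^i$. For a uniform dataset and target, it is correct with probability at least $(1+\Lambda)/2$.

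To see the idea, regard neighboring datasets as edges of the cube, and take $b=0$. An answer *cuts* an edge if it differs at the two endpoints. We want each answer to cut about a $1/\Delta$ fraction of the remaining edges.

Random queries fail once $\Delta\gg\sqrt n$, because the mechanism can answer zero. The queries must have correlation about $\Delta/n$ with the data. They then disclose information themselves, which limits the attack to about $n^2/\Delta^2$ rounds. Comparing this number with $\Delta$ gives the exponent $2/3$.

The obstacle is that the mechanism may estimate the correlation from what it has already exposed, and so avoid cutting new edges. We therefore choose the direction of the correlation by solving a least-squares problem on the uncut edges. Its optimality condition expresses the change of the expected answer as a sum over exactly those edges. We solve the problem again after fixing each coordinate of the query, which keeps every step linear. Edges with too large a coefficient in the sum are discarded. A single potential bounds the discarded weight over the whole attack.

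## 6 A Matching Mechanism

*Definition 6.1 (Public-Threshold Mechanism).* Let $g=\Delta/3$. Choose a width $\lambda\ge0$ with $\lambda+2\le g/L$, and a function $\chi\colon[0,g)\to[0,1]$ equal to $1$ on $[\lambda,g)$. Start with $h=0\in\mathbb R^n$. On query $q$:

1. Draw a public $\theta\in[g,2g]$ with density proportional to $e^{L\theta/g}$.
2. Compute $d=\langle q,x-h\rangle$ and $z=|d|-\theta$.
3. If $z<0$, set $J=0$. Otherwise, let $j=\lfloor z/g\rfloor$. Set $J=j+1$ with probability $\chi(z-jg)$, and $J=j$ otherwise.
4. Answer $a=\langle q,h\rangle+\operatorname{sign}(d)Jg$, and replace $h$ by $h+\operatorname{sign}(d)Jg\,q/n$.

Secret bits are read only when the probability in step 3 lies strictly between zero and one.

**Theorem 6.2 (Resilience with Few Secret Bits).** *For all $1\le\Delta\le n$ and $b\ge0$, there is a $\Delta$-accurate mechanism with $b$ secret bits and*
$$\mathcal H\le C\min\left\{\frac{Lk}{\Delta},\ \frac{L^2k^2}{\Delta^2\min\{b,k\}}\right\}.$$

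A fraction with denominator zero is read as $+\infty$. The vector $h$ changes only $O(k)$ times, and the increasing density of $\theta$ lets us charge every near-threshold event to these changes. About $k\lambda/\Delta$ rounds need secret bits, and each contributes about $1/\lambda^2$ to $\mathcal H$. Hence, the width $\lambda$ exchanges secrecy for leakage.

## 7 Systematization of Error, Advantage, and Secrecy

The two bounds agree up to logarithmic factors.

**Theorem 7.1 (Optimal Leakage).** *Let $1\le\Delta\le2^{-15}n$ and*
$$\Psi=\min\left\{1,\ \frac k\Delta,\ \frac{k^2}{\Delta^2\min\{b,k\}}\right\}.$$
*Over all $\Delta$-accurate mechanisms with $b$ secret bits,*
$$\frac{c\,\Psi}{\ln(2\Delta)}\ \le\ \inf_{\mathcal M}\mathcal H(\mathcal M)\ \le\ CL^2\,\Psi.$$
*For $b=0$, the same bounds hold for $\mathrm{Adv}$.*

**Corollary 7.2 (Resilience Threshold).** *Let $0<\zeta\le1/2$ and*
$$\Delta^*=\min\left\{\frac{T}{\sqrt{1+\min\{b,T\}}},\ \frac{n^{2/3}}{(1+\min\{b,n\})^{1/6}}\right\}.$$

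*(a) If $1\le\Delta\le c_\zeta\Delta^*/\sqrt{\ln(2n)}$, every $\Delta$-accurate mechanism with $b$ secret bits has $\mathrm{Adv}\ge1-\zeta$.*

*(b) If $\Delta\ge C_\zeta L\Delta^*$, some $\Delta$-accurate mechanism with $b$ secret bits has $\mathrm{Adv}\le\zeta$.*

The trade-off also governs DP itself.

**Theorem 7.3 (Secret Bits for DP).** *Let $0<\varepsilon\le1/2$, $0\le\delta,\beta\le\varepsilon^2/16$, and $1\le\Delta\le2^{-15}n$.*

*(a) If $\Delta\sqrt{\ln(2\Delta)}\le ck/\varepsilon^2$, every $(\Delta,\beta)$-accurate $(\varepsilon,\delta)$-DP mechanism with $b$ secret bits has*
$$b\ge\frac{c\,k^2}{\varepsilon^2\Delta^2\ln(2\Delta)}.$$

*(b) Let $\delta>0$ and $\Gamma=\ln(4T/\delta)$. If $C\Gamma^{5/2}\sqrt k/\varepsilon\le\Delta\le k/\varepsilon$, there is a $\Delta$-accurate $(\varepsilon,\delta)$-DP mechanism with $C\Gamma^5k^2/(\varepsilon^2\Delta^2)$ secret bits.*

For example, at constant $\varepsilon$, answering $n$ queries with error $\sqrt n\,\mathrm{polylog}(n)$ requires $n/\mathrm{polylog}(n)$ secret bits. This holds however many public coins are available.

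## 8 Discussion and Future Work

Calibrating to an advantage requires a decision about which coins stay hidden. For one release, the decision hardly matters. For a query interface, it can change the necessary error from $\sqrt T$ to $T$, or from $\sqrt n$ to $n^{2/3}$.

Our attack knows the mechanism and maintains a distribution on all $2^n$ datasets. It is admissible for U-ReRo and DP, which quantify over all attacks. It does not show that a pseudorandom generator with a hidden seed is unsafe against efficient adversaries. Whether an efficient attack reaches $n^{2/3}$ for $b=0$ is open.

The lower bounds apply whenever records contain a binary attribute that can be queried as above. We prove matching upper bounds only for one such attribute, and the dependence on a larger record domain remains open. Finally, for $b>0$ and errors above the threshold, we determine the advantage only within the range given by Equation (1).

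## 9 Conclusion

We determined, up to logarithmic factors, the least error with which interactive counting queries on a binary attribute can resist an informed, unbounded adversary. The answer depends on the number of secret random bits. For $n$ queries, it moves from $n^{2/3}$ to $\sqrt n$ as this number grows from zero to $n$.

## A Appendix of Proofs

We write sums over views. If the public coins are continuous, the corresponding sums are integrals against their law.

### A.1 Auxiliary Lemmas

For a distribution $P$, let $\nu(P)=1-\max_aP(a)$.

**Lemma A.1.** *(a) If $P,Q$ are laws of signs with means $m,m'\in[-\frac12,\frac12]$, then $H^2(P,Q)\le(m-m')^2/4$.*

*(b) For all $P,Q$, with $H=H(P,Q)$,*
$$\mathrm{TV}(P,Q)\le2H^2+\sqrt{8H^2\min\{\nu(P),\nu(Q)\}}.$$

*Proof.* Recall that $2H^2=\sum(\sqrt P-\sqrt Q)^2$.

(a) All four probabilities are at least $1/4$. Thus each of the two summands is at most $(P(a)-Q(a))^2=(m-m')^2/4$.

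(b) Let $a^*$ be a mode of $P$. Then $\mathrm{TV}(P,Q)\le\sum_{a\ne a^*}|P(a)-Q(a)|$. Apply
$$|P-Q|\le(\sqrt P-\sqrt Q)^2+2\sqrt P\,|\sqrt P-\sqrt Q|$$
and Cauchy–Schwarz. This gives the bound with $\nu(P)$, and symmetry gives it with $\nu(Q)$. □

For a view $\omega$ ending just before an answer, let $M_x(\cdot\mid\omega)$ be the conditional law of that answer on dataset $x$. It depends on $\omega$ only through the transcript. If the transcript is impossible for $x$, we let it be the point mass at the true answer. The probability of a view factors as
$$P^A_x(\omega)=A(\omega)M_x(\omega).\tag{3}$$
Here $M_x(\omega)$ is the product of the conditional answer probabilities. The factor $A(\omega)$ collects the probabilities of the analyst's choices and the public coins.

**Lemma A.2.** *Let $\omega_t$ denote the view just before answer $t$. For all $A,x,x'$,*
$$H^2(P^A_x,P^A_{x'})=\sum_t\sum_{\omega_t}A(\omega_t)\sqrt{M_x(\omega_t)M_{x'}(\omega_t)}\;H^2\big(M_x(\cdot\mid\omega_t),M_{x'}(\cdot\mid\omega_t)\big).\tag{4}$$
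*Moreover, $\mathbb E_{P^A_x}\sum_t\nu(M_x(\cdot\mid\omega_t))\le b$.*

*Proof.* The quantity $\sum_\omega A(\omega)\sqrt{M_x(\omega)M_{x'}(\omega)}$ starts at one. Choices of the analyst and public coins preserve it. Answer $t$ reduces it by the $t$-th term of (4), which proves the identity.

Now fix the analyst's coins and all public coins. The answers are a function of the secret bits read. The possible strings of bits read form a prefix-free set, so their entropy equals their expected length. By the chain rule and averaging over the fixed coins, the expected entropies of the laws $M_x(\cdot\mid\omega_t)$ sum to at most $b$. Finally, $\nu(P)\le\log_2(1/\max P)$, which is at most the entropy of $P$. □

A *state* is a pair $(\mu,G)$, where $\mu\ge0$ is a function on the cube and $G$ is a set of cube edges. Write $|\mu|=\sum_x\mu(x)$. For an edge $e=\{x,x'\}$, define
$$w(e)=\frac2n\sqrt{\mu(x)\mu(x')},\qquad W=\sum_{e\in G}w(e).$$
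The edges in any one direction have total weight at most $|\mu|/n$, so $W\le|\mu|$.

Orient the edges arbitrarily. For maps $\phi,\psi$ from the cube to $\mathbb R^n$, set $\nabla_e\phi=\phi(x)-\phi(x')$ and
$$(\phi,\psi)=\frac1n\sum_x\mu(x)\langle\phi(x),\psi(x)\rangle,\qquad \mathcal E(\phi,\psi)=\sum_{e\in G}w(e)\langle\nabla_e\phi,\nabla_e\psi\rangle.$$
Let $\iota(x)=x$. The *potential* of the state is
$$\Phi=\min_y\big[(\iota-y,\iota-y)+\mathcal E(y,y)\big].$$
The minimizer $y$ is unique on the support of $\mu$, and we set it to zero elsewhere. Let $v=\iota-y$. For $U\subseteq[n]$, a subscript $U$ sets the coordinates outside $U$ to zero.

**Lemma A.3.** *Every state satisfies:*

*(a) $\Phi\le|\mu|$, and $|v_j(x)|\le2$ for all $j,x$.*

*(b) $(v,\psi)=\mathcal E(y,\psi)$ for all $\psi$.*

*(c) $\mathcal E(v,v)\le4|\mu|$.*

*(d) The number $\Phi_U=(v,\iota_U)$ is nonnegative, and*
$$W-\frac{n-|U|}{n}|\mu|\le\frac54\sqrt{\Phi_U|\mu|}.$$

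*(e) Suppose that an observation $o$ has law $p_x$ on dataset $x$. The states $(\mu_o,G)$ with $\mu_o(x)=\mu(x)p_x(o)$ satisfy*
$$\sum_ow_o(e)=w(e)\big(1-H^2(p_x,p_{x'})\big),\qquad\sum_o\Phi_o\le\Phi.$$

*Proof.* (a) Taking $y=0$ gives $\Phi\le|\mu|$. Clipping the coordinates of $y$ to $[-1,1]$ increases neither term of the objective. Thus the minimizer takes values in $[-1,1]^n$.

(b) This is the first-order condition for the minimum.

(c) By (b), $\mathcal E(y,\iota)=(v,v)+(v,y)=(v,v)+\mathcal E(y,y)\ge\mathcal E(y,y)$. Hence,
$$\mathcal E(v,v)=\mathcal E(\iota,\iota)-2\mathcal E(y,\iota)+\mathcal E(y,y)\le\mathcal E(\iota,\iota)=4W.$$

(d) In the same way, $\Phi_U=(v_U,v_U)+\mathcal E(y_U,y_U)$, so $0\le\Phi_U\le\Phi\le|\mu|$. Let $W_U$ be the weight of the edges of $G$ with direction in $U$. Then
$$4W_U=\mathcal E(\iota,\iota_U)=\Phi_U+\mathcal E(v,\iota_U).$$
By Cauchy–Schwarz,
$$\mathcal E(v,\iota_U)\le\frac4n\sum_x\sum_{j\in U}\sqrt{\mu(x)\mu(x^j)}\,|v_j(x)|\le4\sqrt{(v_U,v_U)\,|\mu|}.$$
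Thus $4W_U\le5\sqrt{\Phi_U|\mu|}$. The directions outside $U$ carry weight at most $(n-|U|)|\mu|/n$.

(e) The identity is the definition of $H^2$. For the inequality, use the minimizer of $(\mu,G)$ in every state $(\mu_o,G)$. □

### A.2 Proof of Theorem 5.1

Set
$$K=\frac2{\sqrt\zeta},\qquad s=\Big\lceil\frac{\zeta n}4\Big\rceil,\qquad\alpha=\frac{1024\,\Delta}{\zeta^3n}.$$
The assumption on $N$ gives $N\alpha^2\le1/16$. In particular, $\alpha\le1/4$.

**The analysts.** Consider the experiment in which $x$ is uniform and $A_x$ interacts with $\mathcal M$ on $x$. With each partial view $\omega$ we associate a state $(\mu,G)$. Here $\mu(x)$ is the joint probability of $x$ and $\omega$. The state is defined recursively and depends only on $\omega$. Initially, $\mu\equiv2^{-n}$ and $G$ contains all edges, so $W=1$ and $\Phi\le1$.

To *prune* a state, repeatedly delete from $G$ the first edge with $\|\nabla_ey\|>K$ and recompute $y$, until there is no such edge. In every round, $A_x$ does the following:

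1. Set $U=[n]$, prune, and draw $S$ uniformly from $\{0,\dots,s-1\}$.
2. Repeat $S$ times: draw $j$ uniformly from $U$, and draw a sign $q_j$ with mean $\alpha v_j(x)$. Remove $j$ from $U$, update $\mu$, and prune. We call $(j,q_j)$ a *hint*.
3. Fill the coordinates of $q$ in $U$ with independent uniform signs $\xi$. Ask $q$, and update $\mu$ with $\xi$, the public coins, and the answer.

Lemma A.3(a) shows that the means in step 2 lie in $[-\frac12,\frac12]$. The analyst is defined on all views, including those that are impossible for $x$. Multiplying $\mu$ by a positive constant changes neither $y$ nor the pruning.

**Step 1: Accounting for the weight.** We follow the sum of $W$ over all current views. By Lemma A.3(e), random choices whose law does not depend on $x$ preserve it. It decreases in three ways.

*Pruning.* Deleting $e$ lowers $\Phi$ by at least $K^2w(e)$, as we see by keeping the old minimizer. Observations do not increase the sum of the potentials, which starts at no more than one. Therefore, all pruning together removes weight at most $K^{-2}=\zeta/4$.

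*Hints.* We have $|U|\ge n/2$ whenever a hint is drawn. By Lemmas A.1(a) and A.3(c), a hint removes from a state at most
$$\frac{\alpha^2}{4|U|}\,\mathcal E(v,v)\le\frac{2\alpha^2}{n}|\mu|.$$
There are fewer than $\zeta n/4$ hints per round. Together, they remove at most $N\alpha^2\zeta/2\le\zeta/32$.

*Answers.* Let $\Omega_t$ be the set of views at the end of step 2 in round $t$. Given such a view, the signs $\xi$, and the public coins $r$, write $m_x$ for the law of the answer on $x$. The answers remove exactly
$$\Lambda:=\sum_{t=1}^N\sum_{\omega\in\Omega_t}\ \sum_{e=\{x,x'\}\in G}w(e)\,\mathbb E_{\xi,r}H^2(m_x,m_{x'}).$$

By (3), $\mu(x)=2^{-n}A_x(\omega)M_x(\omega)$. The inequality of arithmetic and geometric means gives
$$w(e)\le\frac{A_x(\omega)+A_{x'}(\omega)}{n2^n}\sqrt{M_x(\omega)M_{x'}(\omega)}.$$
Summing over all cube edges and applying (4), we obtain $\Lambda\le\mathbb E_{x,i}H^2(P^{A_x}_x,P^{A_x}_{x^i})$.

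It remains to prove (2). Suppose that $\Lambda<1-\zeta$. The three bounds above imply $\sum_{\Omega_t}W\ge\zeta/2$ in every round. Also, $\sum_{\Omega_t}|\mu|=1$ and $n-|U|<\zeta n/4$. Summing Lemma A.3(d) and applying Cauchy–Schwarz yields
$$\sum_{\Omega_t}\Phi_U\ge\frac{\zeta^2}{25}\ge\frac{\zeta^2}{32}.\tag{5}$$

**Step 2: The hybrid argument.** Fix a round $t$. Given the transcript of the earlier rounds, let $\bar a(x,q)$ be the expected answer to $q$ on $x$. Let $R(x,q)=\langle q,x\rangle-\bar a(x,q)$, so that $|R|\le\Delta$.

For $0\le u\le s$, let $\rho_u$ be the expectation of $R(x,q)$ when round $t$ is run with exactly $u$ hints. For a view after $u$ hints, extend $\xi$ by zeros outside $U$, and define
$$\psi(x)=\mathbb E_\xi\big[\bar a(x,q)\,\xi\big].$$
Then $\mathbb E_\xi[R(x,q)\,\xi]=x_U-\psi(x)$.

One more hint, at coordinate $j$, multiplies the density of $\xi$ by $1+\alpha v_j(x)\xi_j$. Summing over the views with $u<s$ hints and using Lemma A.3(b), we get
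$$
\begin{aligned}
\rho_{u+1}-\rho_u&=\frac{\alpha n}{n-u}\sum_\omega(v,\iota_U-\psi)\\
&=\frac{\alpha n}{n-u}\sum_\omega\big(\Phi_U-\mathcal E(y,\psi)\big)\\
&\ge\alpha\sum_\omega\big(\Phi_U-2|\mathcal E(y,\psi)|\big).
\end{aligned}
$$
The left-hand sides sum to at most $2\Delta$. The views in $\Omega_t$ are exactly these views, with $\mu$ multiplied by $1/s$. Consequently,
$$\sum_{\Omega_t}\big(\Phi_U-2|\mathcal E(y,\psi)|\big)\le\frac{2\Delta}{\alpha s}\le\frac{\zeta^2}{128}.\tag{6}$$

**Step 3: Each answer separates neighbors.** For an edge $e=\{x,x'\}$, let $d_e(\xi)=\mathbb E_r\mathrm{TV}(m_x,m_{x'})$. Both answer laws are supported in one interval of length $2\Delta+2\le4\Delta$. Hence,
$$|\bar a(x,q)-\bar a(x',q)|\le4\Delta\,d_e(\xi).$$
For a unit vector $\eta$, Hoeffding's inequality and $\ell\ge1$ give
$$\mathbb E\big(|\langle\eta,\xi\rangle|-\ell\big)_+\le\int_\ell^\infty2e^{-z^2/2}\,dz\le2e^{-\ell^2/2}.$$
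Since $0\le d_e\le1$, it follows that
$$\|\nabla_e\psi\|\le4\Delta\sup_\eta\mathbb E\big[d_e(\xi)\,|\langle\eta,\xi\rangle|\big]\le4\Delta\big(\ell\,\mathbb E d_e+2e^{-\ell^2/2}\big).$$

Set $D_t=\sum_{\Omega_t}\sum_{e\in G}w(e)\,\mathbb Ed_e$. The states in $\Omega_t$ are pruned, so $\|\nabla_ey\|\le K$ on $G$. Their total weight is at most one. Therefore,
$$2\sum_{\Omega_t}|\mathcal E(y,\psi)|\le8K\Delta\ell D_t+16K\Delta e^{-\ell^2/2}=8K\Delta\ell D_t+\frac{\zeta^2}{128}.$$
Together with (5) and (6), this gives $8K\Delta\ell D_t\ge\zeta^2/64$, that is,
$$D_t\ge\frac{\zeta^{5/2}}{1024\,\ell\,\Delta}.\tag{7}$$

**Step 4: Using the bound on secret bits.** For every edge,
$$w(e)\min\{\nu(m_x),\nu(m_{x'})\}\le\frac{\mu(x)\nu(m_x)+\mu(x')\nu(m_{x'})}{n}.$$
Average over $\xi,r$, and sum over edges, views, and rounds. Each vertex has $n$ edges, so the total is at most the expectation of $\sum_t\nu(m_x)$ in the experiment. By Lemma A.2 and $\nu\le1$, this is at most $\min\{b,N\}$. Lemma A.1(b) and Cauchy–Schwarz now give
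$$\sum_{t=1}^ND_t\le2\Lambda+\sqrt{8\Lambda\min\{b,N\}}.$$
Combining this with (7) proves (2). □

### A.3 Proof of Theorem 6.2

We first analyze Definition 6.1 for any admissible $\lambda$ and $\chi$.

**Accuracy and updates.** If $z<0$, the error is below $2g$. Otherwise, $|Jg-z|\le g$, so $0\le|d|-Jg\le3g=\Delta$. Thus the mechanism is $\Delta$-accurate.

Call a round with $J\ge1$ an *update*. Since $|d|\ge Jg$, an update reduces $\|x-h\|^2$ by
$$\frac{2Jg|d|-(Jg)^2}{n}\ge\frac{g^2}n.$$
Initially, $\|x-h\|^2=n$. Hence, there are at most $\min\{T,9n^2/\Delta^2\}\le9k$ updates.

**Critical rounds.** Call a round *critical for $x$* if $z\in[jg-2,\,jg+\lambda+2]$ for some integer $j\ge0$. The vector $h$ is determined by the transcript, and flipping one bit changes $d$ by $2$. In a noncritical round, $x$ and all its neighbors therefore give the same deterministic answer.

Condition on the past and the query. Let $c_t$ and $p_t$ be the probabilities of a critical round and of an update. Let $F$ be the distribution function of $\theta$, and set $\tilde F=F+1/(T+1)$. On $[g,2g]$, the density of $\theta$ is $(L/g)\tilde F$. Moreover, $\ln\tilde F$ is $(L/g)$-Lipschitz on $\mathbb R$.

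The critical thresholds in $[g,2g]$ have total length at most $\lambda+4$, and each is at most $|d|+2$. Every threshold below $|d|-\lambda$ causes an update. Since $L(\lambda+2)/g\le1$,
$$c_t\le\frac{L(\lambda+4)}{g}\tilde F(|d|+2)\le\varrho\,\tilde F(|d|-\lambda)\le\varrho\Big(p_t+\frac1T\Big),\qquad\varrho=\frac{9L(\lambda+4)}\Delta.\tag{8}$$
As $k\ge1$, the expected number of critical rounds is at most $\varrho(9k+1)\le10\varrho k$. A coin of any bias can be sampled with two fair bits in expectation. Thus the mechanism uses at most $20\varrho k$ secret bits.

Suppose that the answer laws of neighbors always have squared Hellinger distance at most $\tau$. The distance is zero unless the round is critical for both. Bounding the geometric mean in (4) by the arithmetic mean gives
$$\mathcal H\le10\varrho k\tau.\tag{9}$$

**Choice of the width.** If $\Delta<6L$, answer exactly. Otherwise, take $\lambda=0$, which needs no secret bits, and apply (9) with $\tau=1$. In both cases,
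$$\mathcal H\le360Lk/\Delta.\tag{10}$$

For the second bound, let $b'=\min\{b,k\}>0$ and $\lambda=b'\Delta/(540Lk)$. If $\lambda<2$, then $Lk/\Delta\le1080L^2k^2/(b'\Delta^2)$, so (10) suffices.

Otherwise, $2\le\lambda\le\Delta/(6L)$, so $\lambda$ is admissible and $\varrho\le27L\lambda/\Delta$. The mechanism then uses at most $b'$ secret bits. Take $\chi(z)=\sin^2(\pi z/(2\lambda))$ on $[0,\lambda]$. The vector of square roots of the answer probabilities is a $\pi/(2\lambda)$-Lipschitz function of $d$. We may therefore take $\tau=\pi^2/(2\lambda^2)$, and (9) gives
$$\mathcal H\le\frac{1350Lk}{\lambda\Delta}\le\frac{CL^2k^2}{b'\Delta^2}.$$
Use whichever of the two mechanisms has the smaller bound. □

### A.4 Proofs for Section 7

*Proof of Theorem 7.1.* The upper bound follows from Theorem 6.2 and $\mathcal H\le1$.

For the lower bound, apply Theorem 5.1 with $\zeta=1/2$ and $N=\min\{T,\lfloor2^{-30}n^2/\Delta^2\rfloor\}$. Then $N\ge1$ and $2^{-31}k\le N\le k$. Hence, either $\mathcal H\ge1/2$ or
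$$2\mathcal H+\sqrt{8\mathcal H\min\{b,k\}}\ge\frac{ck}{\Delta\sqrt{\ln(2\Delta)}}.\tag{11}$$
In the latter case, one of the two summands is at least half of the right-hand side. Each case gives the claim. □

*Proof of Corollary 7.2.* The function $f(u)=u/\sqrt{1+\min\{b,u\}}$ is increasing. Write $\Delta_1=f(T)$ and $\Delta_2$ for the two terms defining $\Delta^*$.

Let $b_0=\min\{b,n\}$. The number $u=n^2/\Delta_2^2=n^{2/3}(1+b_0)^{1/3}$ lies in $[b_0,2n]$, so $b_0\le\min\{b,u\}\le2b_0$. Since $u=\Delta_2\sqrt{1+b_0}$, we get $\Delta_2/\sqrt2\le f(u)\le\Delta_2$. By monotonicity,
$$f(k)\ge\Delta^*/\sqrt2\ \text{ if }\Delta\le\Delta^*,\qquad f(k)\le\Delta^*\ \text{ if }\Delta\ge\Delta^*.$$

(a) Take the largest $N$ allowed in Theorem 5.1. If $c_\zeta$ is small, then $N\ge1$ and $2^{-25}\zeta^6k\le N\le k$. Suppose that $\Lambda<1-\zeta$. The left-hand side of the second inequality in (2) is at most $4\sqrt{1+\min\{b,k\}}$. That inequality thus implies $f(k)\le C_\zeta\Delta\sqrt{\ln(2n)}$, which is false for small enough $c_\zeta$. Hence, $\mathrm{Adv}\ge\Lambda\ge1-\zeta$.

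(b) If $\Delta>n$, always answer zero. Otherwise, $\Delta\ge1$ for large $C_\zeta$, and Theorem 6.2 applies. Put $\phi=Lf(k)/\Delta\le1/C_\zeta$. We obtain $\mathcal H\le C\phi$ if $\min\{b,k\}\le1$, and $\mathcal H\le C\phi^2$ otherwise. Equation (1) completes the proof. □

*Proof of Theorem 7.3(a).* Every pair of $(\varepsilon,\delta)$-indistinguishable laws is a post-processing of one fixed experiment: reveal the bit with probability $\delta$, and otherwise apply $\varepsilon$-randomized response [19]. Therefore,
$$\mathcal H\le1-\frac{1-\delta}{\cosh(\varepsilon/2)}\le\delta+\frac{\varepsilon^2}8.$$
Apply Remark 3.2. By the triangle inequality for $H$ and $H^2\le\mathrm{TV}$, the corrected mechanism satisfies
$$\sqrt{\mathcal H}\le\sqrt{\delta+\varepsilon^2/8}+2\sqrt\beta\le\varepsilon.$$
In particular, $\mathcal H<1/2$, so (11) holds. Let $X$ be its right-hand side. The hypothesis, with a small enough constant, ensures $X\ge4\varepsilon^2$. Thus $\varepsilon\sqrt{8b}\ge X/2$, as required. □

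*Proof of Theorem 7.3(b).* Let $\lambda=C_0\Gamma^4k/(\varepsilon^2\Delta)$ for a large constant $C_0$. Since $L\le\Gamma$, the hypotheses give $C_0\Gamma^4/\varepsilon\le\lambda\le\Delta/(6L)$ when $C$ is large enough in terms of $C_0$. Set $\varepsilon_0=8\Gamma/\lambda$. Use Definition 6.1 with $\chi(0)=0$ and
$$\chi(z)=\frac1{1+e^{-\varepsilon_0(z-\lambda/2)/2}}\qquad(0<z<\lambda).$$
By Appendix A.3, the mechanism is $\Delta$-accurate and uses at most $540L\lambda k/\Delta\le C\Gamma^5k^2/(\varepsilon\Delta)^2$ secret bits.

Fix neighbors $x,x'$, a transcript, a query, and a threshold. If both values of $z$ lie in the same interval $(jg,jg+\lambda)$ with $j\ge0$, the answer probabilities differ by a factor of at most $e^{\varepsilon_0}$. Otherwise, both laws put mass at least $1-e^{-\Gamma}$ on the same answer. Indeed, these intervals are at least $2$ apart, and within distance $2$ of an endpoint, $\chi$ is within $e^{-\varepsilon_0\lambda/8}=e^{-\Gamma}$ of $0$ or $1$. Hence, every round is $(\varepsilon_0,\delta/(4T))$-indistinguishable.

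Next, we bound the number of critical rounds on dataset $x$. The two processes
$$\exp\sum_t\big(p_t/2-\mathbf 1[\text{update at }t]\big),\qquad\exp\sum_t\big(\mathbf 1[t\text{ is critical}]-2c_t\big)$$
are supermartingales. By Markov's inequality, both end below $e^\Gamma$, except with probability $2e^{-\Gamma}\le\delta/2$. On this event, $\sum_tp_t\le18k+2\Gamma$. By (8) and $\varrho\le27L\lambda/\Delta\le9/2$, the number of critical rounds is then at most
$$N_0=\big\lceil2\varrho(18k+2\Gamma+1)+\Gamma\big\rceil\le C_1\Gamma\Big(\frac{\lambda k}\Delta+1\Big),$$
where $C_1$ does not depend on $C_0$. For large $C_0$, this gives $N_0\Gamma\varepsilon_0^2\le\varepsilon^2/16$.

Stop the interaction before it answers more than $N_0$ rounds that are critical for $x$. Criticality is known once the threshold is drawn, and all other rounds are identical on $x$ and $x'$. The stopped interaction is thus an adaptive composition of at most $\min\{N_0,T\}$ steps.

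Advanced composition [11, Theorem 3.20] states that $m$ adaptive $(\varepsilon_0,\delta_0)$-DP steps are
$$\Big(\varepsilon_0\sqrt{2m\ln(1/\delta')}+m\varepsilon_0(e^{\varepsilon_0}-1),\ \ m\delta_0+\delta'\Big)\text{-DP}.$$
With $\delta'=\delta/4$, the stopped interaction is $(\varepsilon,\delta/2)$-indistinguishable. Adding the probability $\delta/2$ of stopping early on $x$ gives $P^A_x(S)\le e^\varepsilon P^A_{x'}(S)+\delta$. □
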